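# The Ising worm in equilibrium escapes only if the FK model percolates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the worm of the zero-field ferromagnetic Ising model, started among loops in equilibrium, closes on an infinite graph. We prove that on every finite connected graph, at every temperature, the probability that a worm with pinned tail reaches a given set, before being killed at unit rate while closed, is at most the probability that the Fortuin–Kasteleyn cluster of its tail does so. This extends Lyons' lower bound for percolation on trees to all graphs. On infinite graphs of bounded degree, the worm can therefore escape only if the free FK measure percolates. On $\mathbb Z^d$ it escapes with positive probability exactly when $d\ge3$ and $\beta>\beta_c$. At $\beta_c$, for $d\ge7$, it survives to time $t$ with probability of order $t^{-1/2}$, and reaches distance $L$ with probability of order $L^{-2}$.

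## 1 Introduction

The zero-field Ising ferromagnet on a finite graph $G=(V,E)$, at inverse temperature $\beta$, gives $\sigma\in\{-1,+1\}^V$ a probability proportional to $\exp(\beta\sum_{uv\in E}\sigma_u\sigma_v)$. Its two-point function $g(u,v)=\langle\sigma_u\sigma_v\rangle$ is, up to normalization, a sum over edge sets whose only odd vertices are $u$ and $v$, each edge having weight $x=\tanh\beta$. The worm process of Prokof'ev and Svistunov [PS] samples these sets by moving an odd vertex through the graph and flipping each edge that it crosses. When the two odd vertices meet, the worm is said to *close*.

Collevecchio, Garoni, Hyndman and Tokarev [CGHT] proved that this process mixes in polynomial time on all connected graphs, at every fixed temperature. Their method has since been used to bound the mixing time of random-cluster dynamics [GuJ], to approximate small correlations [GoJ], and to analyse decoders for quantum codes [TBP]. All of these results concern the convergence of an entire finite system.

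A different question is suggested by the estimator analysed in [CGHT]. It rests on the fact that the closed states have stationary probability $1/\chi$, where $\chi$ is the susceptibility. By Kac's formula, the mean time between visits to these states is $\chi$. On $\mathbb Z^d$ this diverges for all $\beta\ge\beta_c$, and the formula then says nothing more about a single worm. *Does the worm close at all?* If it does, how far does it travel first?

The position of the moving end is not Markovian. It is a self-interacting walk, which prefers occupied edges and changes the occupation of every edge it uses. Deng, Garoni and Sokal [DGS] studied its motion heuristically, by supposing that the edges equilibrate instantly. Their simulations support the resulting random-walk picture at low temperature, but contradict it at criticality. We know of no rigorous treatment of recurrence for the worm on graphs with cycles.

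On a finite tree the situation is classical. There are no loops, a worm with one end pinned is a biased random walk, and the Fortuin–Kasteleyn (FK) representation is independent percolation with density $x$. The two are related as follows.

**Theorem 1.1** (Lyons [Ly]; see also [LP, Chapter 5]). *Consider independent bond percolation with density $x$ on a finite tree with root $o$, and let $T$ be a set of vertices not containing $o$. Give each edge joining generations $k-1$ and $k$ the conductance $x^k/(1-x)$, and let $C$ be the effective conductance between $o$ and $T$. Then*
$$\frac{C}{1+C}\le \mathbf P(o\leftrightarrow T)\le\frac{2C}{1+C}.$$

The quantity $C/(1+C)$ is the probability that the walk reaches $T$ when it is killed at unit rate at the root. We show that the first inequality holds on every finite connected graph, with the same constant, once the biased walk is replaced by the worm and independent percolation by the FK model. The second inequality has no such extension, whatever the constant. Together with a simpler bound in the other direction, this gives an analogue of Pólya's theorem for the worm, and determines two of its critical exponents in high dimensions.

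Throughout, the loops present at time zero are in equilibrium, as they are in a long simulation. We make no claim about a start from the empty configuration on an infinite graph with cycles.

### 1.1 Outline

Section 1.2 defines the processes, and Section 1.3 states the results. Section 2 recalls the coupling between high temperature graphs and the FK model, and the variational formulas that we need. The comparison theorem is proved in Section 3. Section 4 applies it to infinite graphs, and Section 5 to the critical point in high dimensions.

### 1.2 Preliminaries

Graphs are connected, have at least one edge, and have finite maximum degree $\Delta$. We fix a vertex $o$, take $0<\beta<\infty$, and put $x=\tanh\beta$. For $A\subseteq E$, let $\partial A$ be the set of vertices of odd degree in $A$, and set
$$\mathcal C_{uv}=\{A\subseteq E:\partial A=\{u\}\triangle\{v\}\},\qquad \mathcal C_0=\{A\subseteq E:\partial A=\emptyset\}.$$
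Thus $\mathcal C_{uu}=\mathcal C_0$.

On a finite graph, the *loop measure* $\mu$ is the probability measure on $\mathcal C_0$ proportional to $x^{|A|}$. The *FK measure* $\phi$ gives $\omega\subseteq E$ a probability proportional to $(2x/(1-x))^{|\omega|}2^{k(\omega)}$, where $k(\omega)$ counts the components of $(V,\omega)$. We write $K_o=K_o(\omega)$ for the vertex set of the component of $o$, and use the same symbol for a measure and for integration against it. On an infinite graph, $\mu$, $\phi$ and $g$ denote the limits with free boundary conditions; see Section 4.1.

The *pinned worm* is a continuous-time Markov process on $\mathcal W=\bigcup_v\mathcal C_{ov}$. If $A\in\mathcal C_{ov}$, we call $o$ the tail and $v$ the head. For each edge $e$ at the head, the process jumps from $A$ to $A\triangle e$ at rate
$$\frac1{1-x}\ \text{ if } e\in A,\qquad\qquad \frac{x}{1-x}\ \text{ if } e\notin A. \tag{1.1}$$
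These are the Metropolis rates, in a convenient unit of time. The initial state has law $\mu$.

We kill the process at unit rate while it is closed, that is, while the head is at $o$. Let $\zeta\le\infty$ be the killing time, let $\ell_v$ be the time the head spends at $v$ before $\zeta$, and write $\langle h,\ell\rangle=\sum_vh_v\ell_v$. The holding rates are bounded above and below. Hence $\zeta<\infty$ almost surely if and only if the unkilled worm almost surely closes infinitely often. In that case we call the worm *recurrent*, and otherwise *transient*. We call $\mathbb P(\zeta=\infty)$ the *escape probability*.

The *two-ended worm* has states $(A,u,v)$ with $A\in\mathcal C_{uv}$, and both $u$ and $v$ move according to (1.1). It starts with $u=v=o$ and $A\sim\mu$, and is killed at unit rate while $u=v$. Its killing time is $\zeta_2$. On a regular graph this is, up to a time change, the process of [CGHT] without the random relocation of closed worms.

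Finally, given $\omega$, the *frozen walk* starts at $o$, crosses each edge of $\omega$ at rate $1/(1-x)$, and is killed at unit rate at $o$. Its law is $\mathbb P^\omega$, and we use the symbols $\zeta$ and $\ell$ for it too.

### 1.3 Statement of Main Results

**Theorem 1.2.** *On a finite graph, the pinned worm satisfies, for every $h:V\to[0,\infty)$,*
$$\phi\Big[\prod_{v\in K_o}\frac1{1+h_v}\Big]\ \le\ \mathbb E\,e^{-\langle h,\ell\rangle}\ \le\ \phi\big[\mathbb E^\omega e^{-\langle h,\ell\rangle}\big]. \tag{1.2}$$
*In particular, for every $T\subseteq V$,*
$$\mathbb P(\text{the head visits }T\text{ before time }\zeta)\ \le\ \phi(o\leftrightarrow T). \tag{1.3}$$

The left side of (1.2) is the Laplace transform of the field which places independent standard exponential variables on $K_o$. That field has the same mean as $\ell$, namely $g(o,\cdot)$. On trees, (1.3) is the first inequality of Theorem 1.1. It is an equality when $G$ is a path from $o$ to $T$.

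**Theorem 1.3.** *On an infinite graph of bounded degree, the pinned worm satisfies*
$$\phi\big[\mathbb P^\omega(\zeta=\infty)\big]\ \le\ \mathbb P(\zeta=\infty)\ \le\ \phi(|K_o|=\infty),\qquad\quad \mathbb E\zeta=\chi:=\sum_vg(o,v).$$
*Thus it is recurrent if $K_o$ is almost surely finite, and transient if $K_o$ is a transient graph with positive probability.*

On $\mathbb Z^d$ we take $o=0$, and denote the spontaneous magnetization by $m^*(\beta)$. For $d=1$ we set $\beta_c=\infty$.

**Theorem 1.4.** *On $\mathbb Z^d$, each of the pinned worm and the two-ended worm is*

1. *recurrent with finite mean lifetime if $\beta<\beta_c$;*
2. *recurrent with infinite mean lifetime if $d\ge3$ and $\beta=\beta_c$, or if $d=2$ and $\beta\ge\beta_c$;*
3. *transient if $d\ge3$ and $\beta>\beta_c$.*

*Their escape probabilities are at most $m^*(\beta)$ and $2m^*(\beta)$ respectively.*

Since the FK model on $\mathbb Z^2$ percolates for $\beta>\beta_c$, case 2 shows that (1.3) cannot be reversed up to a constant on general graphs.

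Let $R$ be the supremum of the $\ell^\infty$ norm of the head of the pinned worm before time $\zeta$.

**Theorem 1.5.** *On $\mathbb Z^d$ with $d\ge7$ and $\beta=\beta_c$, for $t,L\ge1$,*
$$\mathbb P(\zeta>t)\asymp\mathbb P(\zeta_2>t)\asymp t^{-1/2},\qquad\quad \mathbb P(R\ge L)\asymp L^{-2},$$
*with constants depending only on $d$.*

If the edges equilibrated instantly, the head would be a random walk with conductances of order $g(0,v)\asymp|v|^{2-d}$, and $\mathbb P(R\ge L)$ would be of order $1/\log L$. Theorem 1.5 shows that this approximation fails by a power of $L$.

## 2 High temperature graphs and the worm process

In Sections 2 and 3 the graph is finite, and each edge may have its own parameter $x_e\in(0,1)$. The definitions of Section 1.2 extend in the obvious way. We prove Theorem 1.2 in this generality.

### 2.1 Coupling with the FK model

For $A\subseteq E$, put
$$w(A)=\prod_{e\in A}x_e,\qquad Z=\sum_{A\in\mathcal C_0}w(A),\qquad \nu(A)=\frac{w(A)}Z.$$
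Then $\mu$ is the restriction of $\nu$ to $\mathcal C_0$. The high temperature expansion gives $\nu(\mathcal C_{uv})=g(u,v)\le1$; see [CGHT, Lemma 2.1].

Let $N(\omega)=2^{|\omega|-|V|+k(\omega)}$ be the number of even subgraphs of $\omega$. The number of $A\in\mathcal C_{ov}$ contained in $\omega$ is
$$N(\omega)\,\mathbf 1(o\leftrightarrow v\text{ in }\omega). \tag{2.1}$$
Indeed, any such $A$ connects $o$ to $v$, and symmetric difference with a fixed path from $o$ to $v$ in $\omega$ is a bijection onto the even subgraphs. For $v\in K_o(\omega)$, let $U_{\omega,v}$ be the uniform distribution on these sets $A$.

Let $\xi\subseteq E$ contain each edge $e$ independently with probability $x_e$. We write $\mathbf P$ and $\mathbf E$ for the corresponding probability and expectation. The following coupling is known. The case $v=o$ is due to Grimmett and Janson [GrJ]; for related versions, including those with sources, see [LW, ADTW].

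**Lemma 2.1.** *For every vertex $v$ and every function $\Psi$,*
$$\sum_{A\in\mathcal C_{ov}}\nu(A)\,\mathbf E\,\Psi(A,A\cup\xi)=\phi\big[\mathbf 1(o\leftrightarrow v)\,U_{\omega,v}\Psi(\cdot,\omega)\big].$$

*Proof.* We have $w(A)\mathbf P(A\cup\xi=\omega)=\mathbf 1(A\subseteq\omega)\mathbf P(\xi=\omega)$. By (2.1), the left side is therefore
$$\sum_\omega \frac{\mathbf P(\xi=\omega)N(\omega)}{Z}\,\mathbf 1(o\leftrightarrow v)\,U_{\omega,v}\Psi(\cdot,\omega).$$
The fraction is proportional to the FK weight of $\omega$. Taking $v=o$ and $\Psi=1$ shows that it sums to one, so it equals $\phi(\omega)$. ∎

### 2.2 Variational formulas

The pinned worm is reversible with respect to $\nu$. Writing $\nabla_ef(A)=f(A\triangle e)-f(A)$, its Dirichlet form is
$$\mathcal E(f)=\sum_v\sum_{A\in\mathcal C_{ov}}\nu(A)\sum_{e\ni v,\ e\notin A}\frac{x_e}{1-x_e}\big(\nabla_ef(A)\big)^2. \tag{2.2}$$
Each pair of opposite transitions appears once, indexed by the smaller of its two states.

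We shall apply the next lemma, a form of Dirichlet's principle, to all three processes of Section 1.2.

**Lemma 2.2.** *Let $(X_t)$ be a finite Markov chain, reversible with respect to a positive measure $\nu$, with Dirichlet form $\mathcal E$. Let $\mathcal K$ be a set of states, accessible from every state, with $\nu(\mathcal K)=1$. Start the chain from $\nu$ restricted to $\mathcal K$, and kill it at unit rate in $\mathcal K$. For $h\ge0$, set $S=\int_0^\zeta h(X_t)\,dt$ and*
$$Q_h(f)=\mathcal E(f)+\nu(\mathbf 1_{\mathcal K}f^2)+\nu\big(h(1-f)^2\big).$$
*Then*
$$1-\mathbb Ee^{-S}=\min_fQ_h(f),\qquad \mathbb ES=\nu(h),\qquad \mathbb ES^2=2\sup_{f\ne0}\frac{\nu(hf)^2}{Q_0(f)}.$$

*Proof.* Let $\mathcal L$ be the generator, and let $f_*(s)=1-\mathbb E_se^{-S}$. By the Feynman–Kac formula,
$$-\mathcal Lf_*+\mathbf 1_{\mathcal K}f_*-h(1-f_*)=0.$$
This is the stationarity equation of the convex function $Q_h$, so $f_*$ minimizes it. Multiplying the equation by $1-f_*$ and integrating gives $Q_h(f_*)=\nu(\mathbf 1_{\mathcal K}f_*)=1-\mathbb Ee^{-S}$.

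The Green operator $\mathcal G=(\mathbf 1_{\mathcal K}-\mathcal L)^{-1}$ is self-adjoint and positive definite in $L^2(\nu)$, and $\mathcal G\mathbf 1_{\mathcal K}=1$. Hence
$$\mathbb ES=\nu(\mathbf 1_{\mathcal K}\mathcal Gh)=\nu(h),\qquad \mathbb ES^2=2\nu\big(\mathbf 1_{\mathcal K}\mathcal G(h\mathcal Gh)\big)=2\nu(h\mathcal Gh).$$
Since $Q_0$ is the quadratic form of $\mathcal G^{-1}$, the last expression equals twice the stated supremum. ∎

For the pinned worm we take $\mathcal K=\mathcal C_0$, and $h(A)=h_v$ for $A\in\mathcal C_{ov}$. Then $S=\langle h,\ell\rangle$, and in particular $\mathbb E\ell_v=g(o,v)$.

## 3 Proof of the comparison theorem

To prove the first inequality in (1.2), we need a function of small energy that measures the progress of the worm towards a target $T$. We use the conditional probability, given the current state, that the FK cluster reaches the target:
$$f_T(A)=\mathbf P(o\leftrightarrow T\text{ in }A\cup\xi),\qquad A\in\mathcal W.$$
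This function depends on all the loops in $A$, and it can increase or decrease as the worm reconnects with them. Its energy nevertheless satisfies the following bound.

**Lemma 3.1.** *For every $T\subseteq V\setminus\{o\}$,*
$$\mathcal E(f_T)\le\mu\big(f_T(1-f_T)\big).$$

We first deduce Theorem 1.2 from this lemma.

*Proof of Theorem 1.2.* Define
$$f_h(A)=1-\mathbf E\prod_{v\in K_o(A\cup\xi)}\frac1{1+h_v}.$$
We claim that
$$Q_h(f_h)\le 1-\phi\Big[\prod_{v\in K_o}\frac1{1+h_v}\Big]. \tag{3.1}$$
By Lemma 2.2, this gives the first inequality in (1.2).

To prove (3.1), attach to each $v$ with $h_v>0$ a new leaf $v'$, with $x_{vv'}=h_v/(1+h_v)$. Let $T$ be the set of new leaves. The enlarged graph has the same even subgraphs as $G$. Its worm states are the old states, on which $f_T=f_h$, and the states $A\cup vv'$ with $A\in\mathcal C_{ov}$, on which $f_T=1$. The transition from $A$ to $A\cup vv'$ contributes $\nu(A)h_v(1-f_h(A))^2$ to (2.2). Lemma 3.1, applied to the enlarged graph, therefore reads
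$$\mathcal E(f_h)+\nu\big(h(1-f_h)^2\big)\le\mu\big(f_h(1-f_h)\big).$$
Adding $\mu(f_h^2)$ gives $Q_h(f_h)\le\mu(f_h)$. By Lemma 2.1, $\mu(f_h)$ is the right side of (3.1).

For the second inequality, let $f$ be arbitrary, and put $F_\omega(v)=U_{\omega,v}f$ for $v\in K_o(\omega)$. If $e\notin A$, then $x_e=\mathbf P(e\in A\cup\xi)$. Hence Lemma 2.1 transforms (2.2) into
$$\mathcal E(f)=\phi\Big[\sum_{v\in K_o}\ \sum_{e\in\omega,\ e\ni v}\frac{U_{\omega,v}\big(\mathbf 1(e\notin A)(\nabla_ef)^2\big)}{1-x_e}\Big].$$
For $e=uv\in\omega$, the map $A\mapsto A\triangle e$ carries $U_{\omega,u}$ to $U_{\omega,v}$. The two terms belonging to $e$ thus combine, giving
$$\mathcal E(f)=\phi\Big[\sum_{e=uv\in\omega,\ u\in K_o}\frac{U_{\omega,u}\big((\nabla_ef)^2\big)}{1-x_e}\Big], \tag{3.2}$$
where each edge is counted once. By Jensen's inequality, the numerator is at least $(F_\omega(u)-F_\omega(v))^2$. Lemma 2.1 and Jensen's inequality similarly give
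$$\mu(f^2)\ge\phi\big[F_\omega(o)^2\big],\qquad \nu\big(h(1-f)^2\big)\ge\phi\Big[\sum_{v\in K_o}h_v(1-F_\omega(v))^2\Big].$$
Thus $Q_h(f)\ge\phi[Q_h^\omega(F_\omega)]$, where $Q^\omega_h$ is the functional of Lemma 2.2 for the frozen walk, with counting measure on $K_o$ and $\mathcal K=\{o\}$. Applying that lemma to both processes proves the second inequality.

Finally, (1.3) follows from the first inequality by taking $h=s\mathbf 1_T$ and letting $s\to\infty$. ∎

Lemma 3.1 rests on a monotonicity property, which holds after $f_T$ is averaged over $U_{\omega,v}$. We obtain it from an exact formula, proved by conditioning on a cluster in the manner of random-current arguments [Ai]. For $B\subseteq E$, let $K_T(B)$ be the set of vertices joined to $T$ in $B$, including $T$ itself.

**Lemma 3.2.** *Fix $\omega\subseteq E$. Let $A\sim U_{\omega,o}$, let $\xi$ be independent of $A$, and set $K=K_T(A\cup\xi)$. For $v\in K_o(\omega)$, let $D_v$ be the event that $\omega$ contains a path from $o$ to $v$ with no vertex in $K$. Then*
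$$1-U_{\omega,v}f_T=\Pr(D_v).$$

*Proof.* Fix $\xi$, and a set $S\subseteq V$ with $T\subseteq S$ and $o\notin S$. Let $n_v(S)$ be the number of $B\in\mathcal C_{ov}$ with $B\subseteq\omega$ and $K_T(B\cup\xi)=S$. The last condition says that

- (a) no edge of $B\cup\xi$ joins $S$ to $V\setminus S$;
- (b) every vertex of $S$ is joined to $T$ by edges of $B\cup\xi$ lying inside $S$.

By (a), $B$ splits into a part $B'$ inside $S$ and a part $B''$ inside $V\setminus S$. Each part has an even number of odd vertices. Since $o\notin S$, this forces $v\notin S$, $\partial B'=\emptyset$ and $\partial B''=\{o\}\triangle\{v\}$.

The conditions on $B'$ do not involve $v$, and there is no further condition on $B''$. Applying (2.1) to the restriction of $\omega$ to $V\setminus S$ gives
$$n_v(S)=n_o(S)\,\mathbf 1(\omega\text{ contains a path from }o\text{ to }v\text{ avoiding }S).$$
Both $U_{\omega,v}$ and $U_{\omega,o}$ are uniform on sets of size $N(\omega)$. Divide by $N(\omega)$, sum over $S\not\ni o$, and average over $\xi$. The left side becomes $1-U_{\omega,v}f_T$, and the right side becomes $\Pr(D_v)$. ∎

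*Proof of Lemma 3.1.* Write $f=f_T$ and $F_\omega(v)=U_{\omega,v}f$. Call $e$ *pivotal* for $\omega$ if $o\leftrightarrow T$ in $\omega\cup e$ but not in $\omega\setminus e$. This property does not depend on whether $e\in\omega$. For $e\notin A$ we therefore have
$$\nabla_ef(A)=(1-x_e)\,\mathbf P(e\text{ is pivotal for }A\cup\xi),$$
and so
$$\frac{x_e}{1-x_e}\nabla_ef(A)=\mathbf P(e\in A\cup\xi,\ e\text{ is pivotal for }A\cup\xi).$$
We substitute this for one of the two gradient factors in (2.2), and leave the other unchanged. Lemma 2.1 then gives
$$\mathcal E(f)=\phi\Big[\sum_{\substack{e\in\omega\\ e\text{ pivotal}}}\ \sum_{v\in e}\mathbf 1(o\leftrightarrow v)\,U_{\omega,v}\big(\mathbf 1(e\notin A)\nabla_ef\big)\Big]. \tag{3.3}$$

The sum is empty unless $o\leftrightarrow T$ in $\omega$. Suppose that this holds, and choose a simple path in $\omega$ from $o$ to $T$. It contains all the pivotal edges of $\omega$. List them in order as $e_1,\dots,e_k$, with $e_i$ traversed from $a_i$ to $b_i$. Each $e_i$ is a bridge of $\omega$, since a path from $a_i$ to $b_i$ in $\omega\setminus e_i$ would connect $o$ to $T$.

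Let $A\subseteq\omega$ belong to $\mathcal C_{ov}$. Summing its degrees over the component of $o$ in $\omega\setminus e_i$ shows that $e_i\notin A$ if $v=a_i$, and that $e_i\in A$ if $v=b_i$. Only $v=a_i$ therefore contributes to (3.3). Since $A\mapsto A\triangle e_i$ carries $U_{\omega,a_i}$ to $U_{\omega,b_i}$, we obtain
$$\mathcal E(f)=\phi\Big[\mathbf 1(o\leftrightarrow T)\sum_{i=1}^k\big(F_\omega(b_i)-F_\omega(a_i)\big)\Big]. \tag{3.4}$$

Every path in $\omega$ from $o$ to $b_i$ passes through $a_i$, and every path from $o$ to $a_{i+1}$ passes through $b_i$. The events of Lemma 3.2 are consequently nested:
$$D_o\supseteq D_{a_1}\supseteq D_{b_1}\supseteq D_{a_2}\supseteq\dots\supseteq D_{b_k}.$$
The sets $D_{a_i}\setminus D_{b_i}$ are thus disjoint subsets of $D_o$, and
$$\sum_{i=1}^k\big(F_\omega(b_i)-F_\omega(a_i)\big)=\sum_{i=1}^k\Pr(D_{a_i}\setminus D_{b_i})\le\Pr(D_o)=1-F_\omega(o).$$
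Insert this in (3.4), and apply Lemma 2.1 with $v=o$ and $\Psi(A,\omega)=\mathbf 1(o\leftrightarrow T\text{ in }\omega)(1-f(A))$. The result is
$$\mathcal E(f)\le\phi\big[\mathbf 1(o\leftrightarrow T)(1-F_\omega(o))\big]=\mu\big(f(1-f)\big).\qquad∎$$

**Remark 3.3.** On a finite graph, $\zeta$ and $|K_o|$ are both unbiased estimators of $\sum_vg(o,v)$. Expanding the first inequality of (1.2) to second order in a constant $h$ gives $\mathbb E\zeta^2\ge\phi[|K_o|^2+|K_o|]$. The lifetime therefore always has the larger variance.

## 4 Recurrence and transience

From now on $x_e=x$ for all edges.

### 4.1 Infinite graphs

Let $G_n$ be finite connected subgraphs which contain $o$ and increase to $G$. Their FK measures $\phi_n$ increase to the free measure $\phi$, and their two-point functions $g_n(u,v)$ increase to $g(u,v)=\phi(u\leftrightarrow v)$; see [Gr]. By Lemma 2.1, for every finite set $B$ of edges and all large $n$,
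$$\phi_n(\omega\cap B=\emptyset)=(1-x)^{|B|}\,\mu_n(A\cap B=\emptyset). \tag{4.1}$$
These probabilities determine the finite-dimensional distributions. Hence $\mu_n$ converges weakly to a measure $\mu$ on $\mathcal C_0$.

For each of our processes, the number of jumps up to time $t$ is dominated by a Poisson variable with mean $2\Delta t/(1-x)$. Up to an arbitrarily small error, uniform in $n$, the law of the motion until time $t$ therefore depends only on the initial configuration in a fixed ball. It follows that these laws converge as $n\to\infty$, and so does the expectation of $e^{-h\zeta}$ for every constant $h>0$. The function $(1+h)^{-|K_o|}$ is likewise a uniform limit of local functions. Thus (1.2) holds on $G$ for constant $h>0$:
$$\phi\big[(1+h)^{-|K_o|}\big]\le\mathbb Ee^{-h\zeta}\le\phi\big[\mathbb E^\omega e^{-h\zeta}\big]. \tag{4.2}$$

**Lemma 4.1.** *If the pinned worm on $G$ is recurrent and $h\ge0$ has finite support, then the moments of $\langle h,\ell\rangle$ on $G_n$ converge to those on $G$. In particular, $\mathbb E\ell_v=g(o,v)$.*

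*Proof.* Since $\zeta<\infty$ almost surely on $G$, convergence on bounded time intervals implies that $\langle h,\ell\rangle$ converges in distribution.

From any state with head at $v$, the worm follows a fixed path to $o$, and is killed within one unit of time, with probability at least some $c_v>0$. This bound is uniform over large $n$. The strong Markov property gives $\mathbb P(\ell_v>j)\le(1-c_v)^j$ for $j\in\mathbb N$. All powers of $\langle h,\ell\rangle$ are therefore uniformly integrable. ∎

*Proof of Theorem 1.3.* Letting $h\downarrow0$ in (4.2) gives the bounds on $\mathbb P(\zeta=\infty)$. If the worm is recurrent, then $\mathbb E\zeta=\sum_v\mathbb E\ell_v=\chi$ by Lemma 4.1. If it is transient, then $\phi(|K_o|=\infty)>0$, so $\chi=\phi[|K_o|]$ and $\mathbb E\zeta$ are both infinite. ∎

### 4.2 The hypercubic lattice

Let $\Lambda_L=[-L,L]^d\cap\mathbb Z^d$. We use the following known facts about $\mathbb Z^d$.

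- The free and wired FK measures coincide at every $\beta$ [Bo2, Ra], and $\phi(|K_0|=\infty)=m^*(\beta)$.
- We have $m^*(\beta)=0$ for $\beta\le\beta_c$ [Ya, ADS].
- We have $\chi<\infty$ if and only if $\beta<\beta_c$ [ABF, Si].

By the first fact, the FK measures on tori of growing side length converge locally to $\phi$. By (4.1), the loop measures converge to $\mu$. The approximation argument of Section 4.1 therefore applies to tori as well.

**Lemma 4.2.** *On $\mathbb Z^d$, for every constant $h>0$,*
$$1-\mathbb Ee^{-h\zeta}\ \le\ 1-\mathbb Ee^{-h\zeta_2}\ \le\ 2\,\phi\big[1-(1+h)^{-|K_0|}\big]. \tag{4.3}$$
*Moreover, if $d\le2$ then $\zeta_2<\infty$ almost surely, for every $\beta$.*

*Proof.* Work on a torus with vertex set $V$. By symmetry, we may start the two-ended worm at a uniformly chosen vertex. It is reversible with respect to $\nu(A)/|V|$, and its closed states have total mass one. Let $Q^u_h$ and $\mathcal E^u$ denote the forms of the worm pinned at $u$. The functional of Lemma 2.2 for the two-ended worm is
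$$Q_h^{(2)}(f)=\frac1{|V|}\sum_uQ_h^u\big(f(\cdot,u,\cdot)\big)+\frac1{|V|}\sum_v\mathcal E^v\big(f(\cdot,\cdot,v)\big).$$
Dropping the second sum and minimizing proves the first inequality on the torus.

If $f$ is symmetric in $u$ and $v$, the second sum is at most the first. Take
$$f(A,u,v)=1-\mathbf E\,(1+h)^{-|K_u(A\cup\xi)|},$$
which is symmetric because $A$ connects $u$ to $v$. The second inequality on the torus then follows from (3.1). Passing to the limit gives (4.3).

Now let $d\le2$ and $\epsilon>0$. Since $\mathbb Z^d$ is recurrent, there is an even function $a$ with $a(0)=0$, with $1-a$ finitely supported, and with $\sum_{uv\in E}(a(u)-a(v))^2\le\epsilon$. On all sufficiently large tori, use the symmetric function $f(A,u,v)=a(v-u)$. By (3.2) and $g\le1$, we obtain in the limit
$$1-\mathbb Ee^{-h\zeta_2}\le\frac{2\epsilon}{1-x}+2h\sum_v(1-a(v))^2.$$
Let $h\downarrow0$, and then $\epsilon\downarrow0$. ∎

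The next lemma is a standard consequence of coarse graining. We include the argument for completeness.

**Lemma 4.3.** *If $d\ge3$ and $\beta>\beta_c$, then $K_0$ is transient with positive $\phi$-probability.*

*Proof.* Call a block $y+\Lambda_k$, with $y\in k\mathbb Z^d$, *good* if the restriction of $\omega$ to it has a cluster which touches all $2d$ faces and contains every open path of diameter at least $k$ in the block. By [Pi, Bo1], in the form given in [DGR, (3.1)], the probability that the block is good tends to one as $k\to\infty$, uniformly over boundary conditions on $y+\Lambda_{2k}$.

Declare a nearest-neighbour bond of $k\mathbb Z^d$ open if the blocks at both its ends are good. By [LSS], for large $k$ this process dominates supercritical independent bond percolation. By [GKZ], it therefore almost surely contains a transient cluster.

If two neighbouring blocks are good, their distinguished clusters intersect, since the cluster of one contains a path across their overlap. Choose a vertex in the distinguished cluster of each good block. Every open bond of $k\mathbb Z^d$ then gives a path in $\omega$ between the chosen vertices, lying within the two blocks. These paths have bounded length, and each edge belongs to boundedly many of them. A flow to infinity of finite energy thus transfers to $\omega$; see [LP, Theorem 2.17]. Hence $\omega$ almost surely has a transient cluster, and the lemma follows from translation invariance. ∎

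*Proof of Theorem 1.4.* Letting $h\downarrow0$ in (4.3) gives
$$\mathbb P(\zeta=\infty)\le\mathbb P(\zeta_2=\infty)\le2m^*(\beta),$$
while Theorem 1.3 gives $\mathbb P(\zeta=\infty)\le m^*(\beta)$. Both worms are therefore recurrent for $\beta\le\beta_c$. By Lemma 4.2, both are recurrent for $d\le2$. For $d\ge3$ and $\beta>\beta_c$, both are transient by Lemma 4.3 and Theorem 1.3.

Dividing (4.3) by $h$ and letting $h\downarrow0$ gives $\chi=\mathbb E\zeta\le\mathbb E\zeta_2\le2\chi$. The mean lifetimes are thus finite exactly when $\beta<\beta_c$. ∎

## 5 The critical worm in high dimensions

The upper bounds in Theorem 1.5 will follow from Theorem 1.2. For the lower bounds we need a second moment estimate, which is the analogue for the worm of the tree-graph inequality of Aizenman and Newman [AN]. Its proof uses the path-switching encoding of [JS, CGHT].

### 5.1 A tree-graph inequality

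**Lemma 5.1.** *Let $h\ge0$ have finite support, and put $H(b)=\sum_zg(b,z)h_z$. If $G$ is finite, or if the pinned worm on $G$ is recurrent, then*
$$\mathbb E\langle h,\ell\rangle^2\le\frac{2\Delta}x\sum_bg(o,b)H(b)^2.$$

*Proof.* By Lemma 4.1 and $g_n\le g$, it suffices to treat finite graphs.

Fix a vertex $z$ and a function $f$ on $\mathcal W$. For each $D\in\mathcal C_{oz}$, choose a simple path from $o$ to $z$ contained in $D$. Given $I\in\mathcal C_{oz}$ and $J\in\mathcal C_0$, let $o=v_0,\dots,v_k=z$ be the path chosen for $I\triangle J$. Let $\gamma_j$ be the set of its edges between $v_j$ and $z$, and set
$$I_j=I\triangle\gamma_j\in\mathcal C_{ov_j},\qquad J_j=J\triangle\gamma_j\in\mathcal C_{v_jz}.$$
Since $\gamma_j\subseteq I\triangle J$, we have $\nu(I_j)\nu(J_j)=\nu(I)\nu(J)$ and $I_j\triangle J_j=I\triangle J$. Also $I_k=I$, so
$$|f(I)|\le|f(I_0)|+\sum_{j=1}^k|f(I_j)-f(I_{j-1})|. \tag{5.1}$$

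Encode the first term by $(I_0,J_0)$. Encode the $j$th term of the sum by $(I_i,J_i,v_{j-1}v_j)$, where $i\in\{j-1,j\}$ is the index for which $I_i$ does not contain the edge $v_{j-1}v_j$. Both encodings are injective. Indeed, the symmetric difference of the two sets determines the path, the head of the first set determines $i$, and the edge determines $j$.

Multiply (5.1) by $h_z\nu(I)\nu(J)$, and sum over $I$, $J$ and $z$. Using $\nu(\mathcal C_0)=1$ and $\nu(\mathcal C_{bz})=g(b,z)$, we obtain
$$|\nu(hf)|\le H(o)\,\mu(|f|)+\sum_bH(b)\sum_{A\in\mathcal C_{ob}}\nu(A)\sum_{e\ni b,\ e\notin A}|\nabla_ef(A)|.$$
The Cauchy–Schwarz inequality and (2.2) now give
$$\nu(hf)^2\le Q_0(f)\Big(H(o)^2+\frac{\Delta(1-x)}{x}\sum_bg(o,b)H(b)^2\Big)\le Q_0(f)\,\frac\Delta x\sum_bg(o,b)H(b)^2.$$
The result follows from Lemma 2.2. ∎

### 5.2 Radius and lifetime

Let $\beta=\beta_c$, and write $|\cdot|$ for the $\ell^\infty$ norm. We use two published results. For $d\ge5$, the infrared bound [FSS, MM] and the lower bound of Duminil-Copin and Panis [DP] give
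$$g(0,v)\asymp(1+|v|)^{2-d}. \tag{5.2}$$
For $d\ge7$, van Engelenburg, Garban, Panis and Severo [EGPS, Theorems 1.7 and 1.9] proved that
$$\phi(0\leftrightarrow\partial\Lambda_L)\le CL^{-2},\qquad \phi(|K_0|\ge n)\le Cn^{-1/2}. \tag{5.3}$$
Below, $c$ and $C$ denote positive constants depending only on $d$.

*Proof of Theorem 1.5.* It suffices to consider integer $L$. The worm is recurrent by Theorem 1.4. Let $S_L$ be the time that the head spends in $\Lambda_{2L}\setminus\Lambda_L$ before $\zeta$. Lemma 4.1 and (5.2) give $\mathbb ES_L\ge cL^2$.

In Lemma 5.1, take $h$ to be the indicator of this annulus. Then $H(b)\le CL^2$ for all $b$, and $H(b)\le CL^d|b|^{2-d}$ for $|b|\ge4L$. Hence
$$\mathbb ES_L^2\le CL^6+CL^{2d}\sum_{r\ge4L}r^{d-1}r^{3(2-d)}\le CL^6.$$

For the radius, the second moment method gives
$$\mathbb P(R\ge L)\ge\mathbb P(S_L>0)\ge\frac{(\mathbb ES_L)^2}{\mathbb ES_L^2}\ge cL^{-2}.$$
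Conversely, apply (1.3) on $G_n$ with $T=\partial\Lambda_L$. Both sides depend only on the configurations inside $\Lambda_L$, so we may let $n\to\infty$ to obtain
$$\mathbb P(R\ge L)\le\phi(0\leftrightarrow\partial\Lambda_L). \tag{5.4}$$
By (5.3), this is at most $CL^{-2}$.

For the lifetime, let $h>0$ be a constant. Since $\zeta\ge S_L$,
$$1-\mathbb Ee^{-h\zeta}\ge h\,\mathbb ES_L-\tfrac12h^2\,\mathbb ES_L^2\ge chL^2-Ch^2L^6.$$
Take $L=\lceil(\epsilon/h)^{1/4}\rceil$, with $\epsilon>0$ a sufficiently small constant. The right side is then at least $c\sqrt h$ for all $h\le\epsilon$. On the other hand, (5.3) gives
$$\phi\big[1-(1+h)^{-|K_0|}\big]\le\phi\big[\min(1,h|K_0|)\big]\le C\sqrt h.$$
By (4.3), for either $Y=\zeta$ or $Y=\zeta_2$ we thus have
$$c\sqrt h\le1-\mathbb Ee^{-hY}\le C\sqrt h,\qquad 0<h\le\epsilon. \tag{5.5}$$

Taking $h=1/t$ in the upper bound shows that $\mathbb P(Y>t)\le Ct^{-1/2}$ for large $t$, and hence for all $t>0$ after increasing $C$. Integrating gives $\mathbb E\min(Y,t)\le C\sqrt t$. The lower bound in (5.5) then yields
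$$c\sqrt h\le h\,\mathbb E\min(Y,t)+\mathbb P(Y>t)\le Ch\sqrt t+\mathbb P(Y>t).$$
Choosing $h=\delta/t$, with $\delta>0$ a small constant, gives $\mathbb P(Y>t)\ge ct^{-1/2}$ for $t\ge1$. ∎

**Remark 5.2.** The lower bounds $\mathbb P(R\ge L)\ge cL^{-2}$ and $1-\mathbb Ee^{-h\zeta}\ge c\sqrt h$ do not use (5.3), and hold for all $d\ge5$. Inequality (5.4) holds in every dimension and at every temperature. In particular, the polynomial one-arm bound announced in [OA] implies polynomial decay of $\mathbb P(R\ge L)$ at criticality for all $d\ge3$, including $d=3$.
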